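# ACCORD: Unanimous Alarms for Validated Learning in Decentralized Networks with Exposed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In validated decentralized learning, introduced by Bakshi et al., some honest agents may accept a model while others raise an alarm. We ask when this split can be prevented. Against the full-information adversary of that setting, a unanimous alarm is as demanding as Byzantine agreement: tolerating $t$ Byzantine agents takes $3t+1$ agents and connectivity $2t+1$. Otherwise every randomized protocol has error above $1/14$, however many rounds it uses. We derive this from a general theorem: against this adversary, any task solvable with small enough error is solvable deterministically with no error. We then determine how much secrecy restores unanimity when any number of agents may be Byzantine. On a 2-connected network, unanimity is achievable if and only if at most one link is exposed to eavesdropping. For that case we give the ACCORD protocol, which uses $O(n)$ rounds and needs no trusted setup or computational assumption.

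## I. Introduction

Validated learning [1] asks less of a protocol than Byzantine robustness does. Agents train as if nobody were cheating, check the result, and raise an alarm if the check fails. In return, any number of Byzantine agents is allowed, provided the honest ones stay connected. The alarm is meant to trigger a response, such as switching to a robust algorithm. A joint response presumes that the honest agents agree on whether the alarm was raised. The VALID protocol of [1] does not ensure this. As a footnote there observes, an alarm injected near the end may reach only some agents, and the definition of success in [1] permits that outcome.

Could a better protocol make the alarm unanimous? Randomization looks promising, since a random deadline would seem to stop the adversary from timing its attack. We show that no use of randomness succeeds beyond the classical thresholds for Byzantine agreement. The obstacle is the adversary's ability to read messages between honest agents, which [1] grants on every link. Two such links on a common cycle already rule out unanimity, while a single one can be tolerated.

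*Outline of the paper:* Section II gives the model, and Section III states the results. Section IV describes ACCORD. Section V applies the results to the network used in the experiments of [1]. Proofs are in the appendix.

*Related work:* Byzantine agreement needs $n\ge 3t+1$ and connectivity $2t+1$ [2], [3]. For $n\le 3t$, even randomized protocols fail with constant probability [4]. Agreeing on an alarm is a version of Lamport's easier *weak* agreement problem, for which the same thresholds hold for deterministic protocols [5], [6]. Those proofs spread the failure over a number of executions that grows with the number of rounds, so they leave room for vanishing error. Vanishing error is in fact attainable for the related coordinated attack problem [7].

A close relative is *detectable broadcast*. Fitzi, Gisin and Maurer [8] state, without proof, that classical authenticated channels do not suffice for it. Loss, Maurer and Tschudi [9] prove constant-error impossibility for a different primitive, which they contrast with weak broadcast. The strongest positive result is due to Fitzi, Gottesman, Hirt, Holenstein and Smith [10], following [11]. They achieve unconditional detectable broadcast against any number of faults on a complete graph with *all* links private. We know of no earlier constant-error lower bound for weak agreement, nor of a determination of which links must be private.

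Our derandomization uses backward induction, as in full-information coin flipping [12], and the method of conditional expectations. Its product invariant was suggested by Shearer's form of the local lemma [13] and resembles the variable-fixing argument of [14]. The new point is that the invariant survives when agents lie about it. ACCORD combines anonymous transmission [15], pseudosignatures [16], [17], signature chains [18], and the untrusted setup of [10]. Its new element is an order of release under which the two ends of the exposed link need no secrets to agree.

## II. Preliminaries

### A. Learning Problem

We use the definitions of [1]. There is a set $\mathcal V$ of $n\ge3$ agents. Agent $v$ samples data from $P_v$ and has loss $f_v(x)=\mathbb E_{D\sim P_v}f(x,D)$. The minimizer $x^*$ of $\sum_v f_v$ is assumed to satisfy $\frac1n\sum_v\|\nabla f_v(x^*)\|^2\le\delta$ for a known $\delta>0$. This is called *$\delta$-heterogeneity*.

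A model $\hat x$ is *admissible* for $\mathcal U\subseteq\mathcal V$ if there are vectors $(g_v)_{v\in\mathcal V}$ with
$$g_u=\nabla f_u(\hat x)\ \ (u\in\mathcal U),\qquad \sum_v g_v=0,\qquad \frac1n\sum_v\|g_v\|^2\le\delta .$$

### B. Network, Protocols, and Adversaries

Agents communicate over a known connected graph $\mathcal G=(\mathcal V,\mathcal E)$ for a fixed number of synchronous rounds. Messages and outputs are finite bit strings of unrestricted length. Agents have independent private coins and no prior shared randomness.

A computationally unbounded adversary controls a fixed, unknown set $\mathcal B$. The honest set is $\mathcal H=\mathcal V\setminus\mathcal B$. A known set $\mathcal L\subseteq\mathcal E$ of links is *exposed*, and the other links are *private*. The adversary knows all inputs and reads every link that is exposed or incident to $\mathcal B$. It cannot alter messages between honest neighbors. It is *rushing*: it reads the current round's messages before choosing its own.

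We call the case $\mathcal L=\mathcal E$ *full information*. This is the adversary specified in the text of [1, Sec. II-B]. Figure 1 of [1] lists only earlier rounds, and Remark 2 discusses that reading.

### C. Protocol Objectives

Each honest agent $v$ ends in state $\top$ with a model $\hat x_v$, or in the alarm state $\bot$. Let $\mathcal H_\top$ be the set of honest agents in state $\top$. Following [1], a run is *$\epsilon$-successful* in any of three cases:

- $\mathcal B=\emptyset$, $\mathcal H_\top=\mathcal V$, and the models have mean squared distance below $\epsilon$ from $x^*$.
- $\mathcal B\ne\emptyset$, $\mathcal H_\top\neq\emptyset$, and the models of $\mathcal H_\top$ have mean squared distance below $\epsilon$ from one model admissible for $\mathcal H_\top$.
- $\mathcal B\ne\emptyset$ and $\mathcal H_\top=\emptyset$.

We call a run *unanimous* if $\mathcal H_\top\in\{\emptyset,\mathcal H\}$.

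**Definition 1 (Alarm agreement).** Each agent has an input and an output in $\{\top,\bot\}$. A protocol has *error at most $\gamma$* if, for all inputs and all allowed attacks, the following hold with probability at least $1-\gamma$:

a) All honest outputs are equal.

b) They are $\bot$ if some honest input is $\bot$.

c) They are $\top$ if $\mathcal B=\emptyset$ and all inputs are $\top$.

Alarm agreement is *feasible* if such a protocol exists for every $\gamma>0$.

Running alarm agreement on the final states of an $\epsilon$-successful run gives a unanimous $\epsilon$-successful run, except with probability $\gamma$.

### D. Assumptions

**Assumption 1 ([1]).** The honest agents induce a nonempty connected subgraph.

We consider two families of allowed Byzantine sets. The family $\mathfrak B_{\rm all}$ contains every set satisfying Assumption 1. For $t\ge1$, the family $\mathfrak B_t$ contains every set of size at most $t$. We use $\mathfrak B_t$ only on $(t+1)$-connected graphs, where all its members satisfy Assumption 1.

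### E. Scenarios and Tasks

Our first theorem holds for general tasks on a multigraph. Every link has a *port* at each end.

**Definition 2 (Scenario).** A scenario $S=(V_S,E_S)$ is a connected subgraph. In a run under $S$, the nodes of $V_S$ follow the protocol and the links of $E_S$ deliver faithfully. A rushing adversary, who knows the inputs and reads all messages, chooses what arrives at every other port of these nodes.

**Definition 3 (Task).** A task consists of a set of scenarios and, for each scenario $S$, a set of forbidden input-output tuples of $V_S$. Inputs range over a countable set. The error $\gamma_S$ of a protocol is the supremum, over inputs and adversaries, of the probability of a forbidden tuple under $S$.

The nodes are not told which scenario holds.

## III. Main Results

**Theorem 1 (Derandomization).** *Fix a task on $n$ nodes and positive weights $(w_{v,S}:v\in V_S)$ with $\sum_{S}w_{v,S}\le1$ for each node $v$. Suppose an $R$-round randomized protocol satisfies*
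$$\gamma_S<\prod_{v\in V_S}w_{v,S}\qquad\text{for every scenario }S.$$
*Then some deterministic protocol with $O(n^2R)$ rounds has zero error in every scenario.*

When the scenarios are induced by honest sets, each agent lies in at most $2^{n-1}$ of them. Error below $2^{-n(n-1)}$ then implies a deterministic errorless protocol. Randomness can save communication, as the hashing in VALID does, but it makes no new task solvable with vanishing error. The theorem does not bound message length or computation.

**Theorem 2 (Feasibility of a unanimous alarm).**

A. ***Bounded number of Byzantine agents:*** *With full information and family $\mathfrak B_t$, alarm agreement is feasible if and only if $n\ge3t+1$ and $\mathcal G$ is $(2t+1)$-connected.*

B. ***Any number of Byzantine agents:*** *With full information and family $\mathfrak B_{\rm all}$, it is feasible if and only if $\mathcal G$ is a tree.*

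C. ***Exposed links:*** *With family $\mathfrak B_{\rm all}$, it is infeasible whenever a cycle contains two exposed links. If $\mathcal G$ is 2-connected, it is feasible if and only if $|\mathcal L|\le1$.*

D. ***Constant failure probability:*** *In each of these infeasible cases, no alarm agreement protocol has error at most $1/14$. Moreover, for $\epsilon\le\delta/(18n)$, no learning protocol guarantees a unanimous $\epsilon$-successful run with probability $13/14$. This holds even for the scalar loss $f(x,D)=(x-D)^2/2$ with bounded, noiseless data.*

**Theorem 3 (The ACCORD protocol).** *Let $|\mathcal L|\le1$ and $0<\gamma<1$. On every connected graph, ACCORD solves alarm agreement against $\mathfrak B_{\rm all}$ with error at most $\gamma$. It uses $O(n)$ rounds and $\mathrm{poly}(n,\log(1/\gamma))$ bits.*

**Remark 1.** Each attack in the proof of Theorem 2.C reads at most one link between honest agents. On a 2-connected network, one wiretap at a known place can therefore be tolerated, but one wiretap at either of two places cannot. We leave open general graphs with cut vertices in which several links are exposed, no two on a common cycle.

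**Remark 2.** Rushing is essential. Without it, alarm agreement is feasible on complete graphs even when all links are exposed (Appendix D).

## IV. The ACCORD Protocol

Let $pq$ be the exposed link, or any link if none is exposed. Set
$$\Delta=\lceil 12n^2\ln(16n^4/\gamma)\rceil,\qquad N=6n^2\Delta,$$
and let $\mathbb F$ be the smallest binary field with $|\mathbb F|\ge16n^3N/\gamma$.

Adjacent agents communicate over their link. Other pairs communicate along a fixed path, with $n$ rounds allotted to each such step. No security is assumed for relayed messages. Missing or malformed field elements are read as zero.

### A. Setup phase

Every agent owns two one-time signatures, its *ready token* and its *accept token*. For each token, with owner $s$, the following steps run in parallel using independent coins.

1. **Keys.** Each $v\ne s$ *marks* each slot $j\in[N]$ independently with probability $1/n$. Its key $k_v(j)=(a_v(j),b_v(j))$ is uniform in $\mathbb F^2$ if $j$ is marked, and $(0,0)$ otherwise.
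2. **Anonymous delivery.** For each pair of agents other than $s$, one draws a uniform pad in $\mathbb F^{2N}$ and sends it to the other. The first adds the pad to its key array and the second subtracts it. Every $v\neq s$ sends its masked array to $s$, who sums the arrays to obtain $(a,b)$. The token is $a\in\mathbb F^N$.
3. **Test.** The owner now draws $\rho$ uniformly from $\mathbb F$ and sends $\rho$ and $c=\rho a+b$ to everyone. The test *passes* at $v$ if $c(j)=\rho a_v(j)+b_v(j)$ in at least $n\Delta$ of the slots marked by $v$.

The *score* at $v$ of a string $y\in\mathbb F^N$ offered for this token is the number of slots $j$ marked by $v$ with $y(j)=a_v(j)$.

### B. Ready phase

An agent is initially *willing* if its input is $\top$ and all its tests passed.

1. Every willing agent other than $p$ and $q$ sends its ready token to both $p$ and $q$.
2. Each of $p,q$ stays willing only if all $n-2$ strings it received have score at least $n\Delta$. They then tell each other whether they are willing. Each stays willing only if the other says it is.
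3. If willing, $p$ sends its ready token to $q$, and likewise $q$ to $p$.

From here on, "willing" refers to the end of this phase.

### C. Confirmation phase

An *$r$-certificate for $v$* consists of strings for the ready tokens of all agents other than $v$, and for the accept tokens of $r$ distinct agents other than $v$. Every string must have score at least $(n-r)\Delta$ at $v$.

- **Round 0.** Each of $p,q$ *accepts* if it is willing and its strings from the ready phase form a $0$-certificate.
- **Rounds $r=1,\dots,n-1$.** An agent that accepted in round $r-1$ sends its certificate and its own two tokens to all its neighbors. A willing agent that has not yet accepted does so if a message received in this round contains an $r$-certificate for it.

A message may contain at most one string per token. An agent outputs $\top$ exactly when it has accepted.

## V. The Two-Clique Network

The experiments of [1] use two cliques of ten agents, joined by two disjoint links, with one Byzantine agent. This graph is 2-connected but not 3-connected. By Theorem 2, parts A and D, no modification of VALID can guarantee a unanimous successful run on it with probability $13/14$ once $\epsilon\le\delta/360$. Case 2 of Lemma 4 below shows that this already holds when only the two joining links are exposed and the other 90 are private. If at most one link is exposed, ACCORD makes the alarm unanimous for every Byzantine set satisfying Assumption 1.

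## References

[1] M. Bakshi, S. Ghasvarianjahromi, Y. Yakimenka, A. Beemer, O. Kosut, and J. Kliewer, "VALID: a validated algorithm for learning in decentralized networks with possible adversarial presence," arXiv:2405.07316, 2024.

[2] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, 1980.

[3] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[4] A. Karlin and A. Yao, "Probabilistic lower bounds for Byzantine agreement," manuscript; see R. Graham and A. Yao, "On the improbability of reaching Byzantine agreements," *STOC*, 1989.

[5] L. Lamport, "The weak Byzantine generals problem," *J. ACM*, 1983.

[6] M. Fischer, N. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[7] G. Varghese and N. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Information and Computation*, 1996.

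[8] M. Fitzi, N. Gisin, and U. Maurer, "Quantum solution to the Byzantine agreement problem," *Phys. Rev. Lett.*, 2001.

[9] J. Loss, U. Maurer, and D. Tschudi, "Strong separations between broadcast and authenticated channels," *DISC*, 2018.

[10] M. Fitzi, D. Gottesman, M. Hirt, T. Holenstein, and A. Smith, "Detectable Byzantine agreement secure against faulty majorities," *PODC*, 2002.

[11] M. Fitzi, N. Gisin, U. Maurer, and O. von Rotz, "Unconditional Byzantine agreement and multi-party computation secure against dishonest minorities from scratch," *EUROCRYPT*, 2002.

[12] M. Saks, "A robust noncryptographic protocol for collective coin flipping," *SIAM J. Discrete Math.*, 1989.

[13] J. Shearer, "On a problem of Spencer," *Combinatorica*, 1985.

[14] S. Brandt, Y. Maus, and J. Uitto, "A sharp threshold phenomenon for the distributed complexity of the Lovász local lemma," *PODC*, 2019.

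[15] D. Chaum, "The dining cryptographers problem," *J. Cryptology*, 1988.

[16] D. Chaum and S. Roijakkers, "Unconditionally secure digital signatures," *CRYPTO*, 1990.

[17] B. Pfitzmann and M. Waidner, "Information-theoretic pseudosignatures and Byzantine agreement for $t\ge n/3$," IBM Research Report RZ 2882, 1996.

[18] D. Dolev and H. R. Strong, "Authenticated algorithms for Byzantine agreement," *SIAM J. Comput.*, 1983.

## Appendix

### A. Proof of Theorem 1

Let $\Pi$ be the randomized protocol. By decreasing the weights slightly, we may take them to be rational.

**1) Moves and histories.** A *move* of a node is its tuple of outgoing messages in a round or, after round $R$, its output. Its *history* $h$ records its input, its moves, and the strings it has received.

Let $C(h)$ be the set of coin values for which the node, given that input and those received strings, makes those moves. Call $h$ *legal* if $\Pr[C(h)]>0$. For legal $h$, define the distribution of the next move by
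$$\pi_v(m\mid h)=\Pr[C(h,m)]/\Pr[C(h)].$$
Against a deterministic adversary, a transcript consistent with that adversary has probability $\prod_v\Pr[C(h_v)]$, because the nodes' coins are independent. Runs of $\Pi$ therefore have the same law as runs in which every move is drawn afresh from $\pi_v$.

**2) Values.** Divide each round into $n$ *selection steps*, in which the nodes choose their moves in a fixed order, followed by a *delivery step*. Outputs are chosen in $n$ final selection steps. A *position* for $S$ is a tuple of legal histories of the nodes in $V_S$ at a given step, including any moves selected but not yet delivered.

Define its value $\Phi_S\in[0,1]$ by backward induction:

- At the end, $\Phi_S$ is $1$ if the input-output tuple is forbidden, and $0$ otherwise.
- Before a selection by $v\in V_S$, it is the $\pi_v$-average of the next values. Selections by other nodes leave it unchanged.
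- Before a delivery, it is the supremum of the next values over the strings that the adversary may supply under $S$.

The adversary knows the position at each delivery, since it rushes and reads everything. By choosing strings within $\eta$ of each supremum, it forces a forbidden tuple with probability at least the initial value minus $R\eta$. Hence every initial position has $\Phi_S\le\gamma_S$.

**3) The deterministic protocol.** The nodes simulate $\Pi$. Node $v$ stores a legal history $h_v$ and positive rational weights $w_{v,S}$ of total at most $1$, initialized as in the theorem. Each delivery step takes one real round.

Before each selection step there are $n-1$ reporting rounds. For every scenario $S$, the nodes $u\in V_S$ circulate the pairs $(h_u,w_{u,S})$ along a fixed spanning tree of $S$. Different scenarios use separate message fields.

Suppose it is $v$'s turn to select. It calls a scenario $S$ containing $v$ *live* if its own data and the reports for $S$ describe a position $P_S$ and weights in $(0,1]$ satisfying
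$$\Phi_S(P_S)<\prod_{u\in V_S}w_{u,S}. \tag{1}$$
For each live $S$ and each move $m$ of positive probability, it sets
$$\phi_S(m)=\frac{\Phi_S(P_S,m)}{\prod_{u\in V_S\setminus\{v\}}w_{u,S}}.$$
By (1), the $\pi_v(\cdot\mid h_v)$-average of $\phi_S$ is less than $w_{v,S}$. The averaging distribution is the same for all live scenarios, even if their reports contradict each other. Thus some move $m$ of positive probability satisfies
$$\sum_{S\text{ live}}\phi_S(m)<1 .$$
Node $v$ selects the first such move. By a fixed rule, it then picks new positive rational weights of total at most $1$ with $w_{v,S}>\phi_S(m)$ for every live $S$.

**4) Correctness.** Let $S$ be the true scenario. The reports for $S$ travel only over $E_S$, so they are accurate. We claim that (1) always holds for the true position and weights of $S$.

It holds initially by hypothesis. A delivery cannot increase $\Phi_S$. At a selection by $v\in V_S$, the scenario $S$ is live by induction, and the inequality $w_{v,S}>\phi_S(m)$ is exactly (1) for the new position.

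At the end we have $\Phi_S<1$, so the tuple is not forbidden. ∎

### B. Proof of Theorem 2

**1) Feasible cases.** If $n\ge3t+1$ and $\mathcal G$ is $(2t+1)$-connected, deterministic errorless broadcast against $t$ Byzantine agents is possible [3]. Each agent broadcasts its input and outputs $\top$ exactly when all broadcast values are $\top$.

If $\mathcal G$ is a tree, root it. An agent reports $\top$ to its parent exactly when its input and all its children's reports are $\top$. The root outputs its own report. Every other agent outputs $\top$ exactly when its report was $\top$ and its parent announces output $\top$. An honest parent can output $\top$ only if each child reported $\top$, so honest neighbors agree. Assumption 1 then gives condition a), and b) and c) follow.

The case $|\mathcal L|\le1$ is Theorem 3.

**2) Weak splits.** A *split* consists of a partition $\mathcal V=X\cup Y$, agents $v_X\in X$ and $v_Y\in Y$, and a partition of the links between $X$ and $Y$ into $E_1$ and $E_2$. For $i\in\{1,2\}$, a set $H$ is *$i$-compatible* if:

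- $\mathcal V\setminus H$ is an allowed Byzantine set;
- no link of $E_{3-i}$ has both ends in $H$;
- every link of $E_i$ with both ends in $H$ is exposed.

An *$i$-chain* is a sequence of $i$-compatible sets in which the first contains $v_X$, the last contains $v_Y$, and consecutive sets intersect. The split is *weak* if it has a 1-chain with one set and a 2-chain with at most three sets.

**Lemma 4.** *Each case declared infeasible in Theorem 2 has a weak split.*

*Proof.* A connected graph that is not a tree has a cycle. Any two links of a 2-connected graph lie on a common cycle. Three cases therefore suffice.

*Case 1: $n\le3t$.* Partition $\mathcal V$ into nonempty sets $A_1,A_2,Y$ of size at most $t$. Let $X=A_1\cup A_2$, choose $v_X\in A_1$ and $v_Y\in Y$, and let $E_i$ contain the links between $A_i$ and $Y$. The chains are $(A_1\cup Y)$ and $(X,\,A_2\cup Y)$.

*Case 2: there is a vertex cut $Z$ with $|Z|\le2t$.* Partition $Z$ into $Z_1,Z_2$ of size at most $t$. Let $Y$ be a component of $\mathcal G-Z$ and let $X=\mathcal V\setminus Y$. Choose $v_X\in X\setminus Z$ and $v_Y\in Y$, and let $E_i$ contain the links between $Z_i$ and $Y$. The $i$-chain is $(\mathcal V\setminus Z_{3-i})$.

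*Case 3: the family is $\mathfrak B_{\rm all}$ and a cycle contains exposed links $e_1\ne e_2$.* Deleting these links cuts the cycle into two paths. Since $\mathcal G$ is connected, the paths extend to a partition of $\mathcal V$ into connected sets $X,Y$. Write $e_i=u_iu_i'$ with $u_i\in X$. Take $v_X=u_1$, $v_Y=u_1'$ and $E_2=\{e_2\}$, and put all other crossing links in $E_1$. The chains are $(\{u_1,u_1'\})$ and $(X,\{u_2,u_2'\},Y)$. ∎

**3) Reduction to two nodes.** Fix a weak split and a protocol $\Pi$ for either problem in part D, with failure probability at most $\gamma=1/14$.

Form a network of two nodes. Node $X$ runs all agents of $X$ on a common input and outputs what $v_X$ outputs. Node $Y$ is defined likewise. They are joined by two links, and link $i$ carries the traffic of $E_i$. Let $S_0$ be the scenario containing both links. For $i\in\{1,2\}$, let $S_i$ contain both nodes and only link $i$.

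An attack under $S_i$, for $i\in\{1,2\}$, defines a run of all $n$ agents' programs. In this run every link is faithful except those of $E_{3-i}$.

If $H$ is $i$-compatible, the Byzantine set $\mathcal V\setminus H$ can reproduce this run in $\mathcal G$. It runs its own agents' programs internally. It sees all current traffic between $X$ and $Y$, because each crossing link is exposed or has a Byzantine end. Each link of $E_{3-i}$ has a Byzantine end, so it can supply the attack's strings to both ends of that link.

Consequently, with probability at least $1-\gamma$, the outputs of $H$ in this run satisfy the guarantee of $\Pi$ for honest set $H$. A union bound along the chains gives a two-node task with
$$\gamma_{S_0}\le\gamma,\qquad\gamma_{S_1}\le\gamma,\qquad\gamma_{S_2}\le3\gamma .$$
We now specify this task for each problem.

*Alarm agreement.* Under $S_0$ with both inputs $\top$, both outputs are $\top$. Under $S_1$ and $S_2$, the outputs are equal, and they are $\bot$ if some input is $\bot$.

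*Learning.* Let $M=\lceil3\sqrt n\rceil$. Input $k\in\{0,\dots,M\}$ gives every agent of a node the point mass at $2k\sqrt\delta$. If the two inputs differ by at most $1$, the variance of the $n$ data points is at most $\delta$, so the instance is $\delta$-heterogeneous.

In a unanimous successful run with state $\top$, there is an admissible $\hat x$ with $\sum_{u\in H}(\hat x_u-\hat x)^2<n\epsilon$. Any two models in $H$ then differ by at most $\sqrt{2n\epsilon}\le\sqrt\delta/3$. Admissibility places $\hat x$ within $\sqrt{n\delta}$ of each honest data point, and $\sqrt{n\epsilon}\le\sqrt\delta/4$. The task is therefore as follows.

- Under $S_0$ with both inputs $0$, both states are $\top$.
- Under $S_1$ and $S_2$ with inputs differing by at most $1$, the states are equal. If they are $\top$, the two models differ by at most $\sqrt\delta$, and each is within $(\sqrt n+\frac14)\sqrt\delta$ of its node's data point.

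Nothing is forbidden for other inputs.

Since $(2+\sqrt3)^2<14$, we have $\sum_i\sqrt{\gamma_{S_i}}<1$. We can thus choose weights $w_{X,S_i}=w_{Y,S_i}>\sqrt{\gamma_{S_i}}$ with total at most $1$ at each node. Theorem 1 gives a deterministic errorless protocol for the task. Let $R'$ be its number of rounds.

**4) Contradiction.** We finish with the covering argument of [6]. Place nodes $0,1,\dots,M+2R'+2$ on a path, with copies of $X$ at even places and copies of $Y$ at odd places. Join consecutive nodes alternately through link 1 and link 2. The two loose ports receive empty strings.

For alarm agreement, give node $0$ input $\bot$ and all others input $\top$. For learning, give node $j$ input $\max\{M-j,0\}$. Run the deterministic protocol at every node. Each adjacent pair then experiences a run under $S_1$ or $S_2$, so all final states are equal.

Let $j^*=M+R'+1$. By induction on $r$, every node within distance $R'-r$ of $j^*$ has, after $r$ rounds, the view it would have under $S_0$ with both inputs $\top$ (respectively $0$). Hence node $j^*$ ends in state $\top$, and so does every node.

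For alarm agreement, this contradicts the input of node $0$. For learning, comparing nodes $0$ and $M$ gives
$$2M\sqrt\delta\le M\sqrt\delta+2\left(\sqrt n+\tfrac14\right)\sqrt\delta,$$
which contradicts $M\ge3\sqrt n$. ∎

### C. Proof of Theorem 3

The round and bit counts follow from the description of the protocol.

**1) No Byzantine agents, all inputs $\top$.** Fix a token and an agent $v$ other than its owner. A slot is marked by $v$ alone with probability $\frac1n(1-\frac1n)^{n-2}\ge\frac1{3n}$. The expected number of such slots is at least $2n\Delta$. By Hoeffding's inequality, there are fewer than $n\Delta$ with probability at most $e^{-\Delta/3}$.

Thus, except with probability $2n^2e^{-\Delta/3}\le\gamma$, all tests pass and every true token has score at least $n\Delta$ at every other agent. In that case $p$ and $q$ accept in round $0$. By induction, an agent at distance $r$ from $\{p,q\}$ accepts in round $r$.

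**2) Reduction to a single link.** An agent with input $\bot$ never accepts, so it remains to prove agreement. Let $uv$ be a link inside $\mathcal H$. An adversary controlling everyone except $u$ and $v$ can simulate the original attack together with the other honest agents. By a union bound over a spanning tree of $\mathcal H$, it suffices to show that $u$ and $v$ disagree with probability at most $\gamma/n$ when $\mathcal H=\{u,v\}$.

We assume this from now on. Each agent scores at most $1+(n-1)^2\le n^2$ strings per token.

**Lemma 5 (Tests).** *Except with probability $4N/|\mathbb F|$, the following holds for each token owned by $u$ or $v$. If its test passes at the other agent, then the true token has score at least $n\Delta$ there. This holds even if $uv$ is exposed.*

*Proof.* Let $v$ be the owner. A marked slot with $a(j)\ne a_u(j)$ counts toward $u$'s test only if
$$\rho\,(a(j)-a_u(j))=b_u(j)-b(j).$$
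Since $\rho$ is drawn after the other quantities are fixed, this has probability $1/|\mathbb F|$. Take a union bound over $N$ slots and four tokens. ∎

**Lemma 6 (Unforgeability).** *Let $uv$ be private. Except with probability $4n^2N/|\mathbb F|$, neither agent computes a positive score for a token of the other before the owner first sends that token.*

*Proof.* Fix a token of $v$. Consider the modified run in which $u$ gives score zero to every string for this token, stopped just before $v$ sends it. This run agrees with the real one up to the first positive score.

The masked array of $u$ travels on the private link. The owner publishes $c=(\rho a_u+b_u)+c'$, where $c'$ is determined by $\rho$, the pads and the Byzantine arrays. All of these are independent of $k_u$. The outcome of $u$'s test depends only on its marks and $c'$. The modified run therefore depends on $k_u$ only through the marks and $\rho a_u+b_u$.

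Condition on these, on $\rho$, and on all other coins. The strings offered to $u$ are now fixed. At each marked slot, $a_u(j)$ is still uniform, because $b_u(j)$ masks it. Each string thus has positive true score with probability at most $N/|\mathbb F|$. Take a union bound over $n^2$ strings and four tokens. ∎

**Lemma 7 (Transferability).** *Let $uv$ be private. The following event has probability at most $8n^3e^{-\Delta/(12n^2)}$: both agents are willing and, no later than the first acceptance by either, one receives a string for a third agent's token whose scores at $u$ and $v$ differ by more than $\Delta$.*

*Proof.* Consider the modified run in which $u$ and $v$ act as willing agents whatever they observe, and never accept. When both are willing in the real run, the two runs have the same messages through the round of the first acceptance. It suffices to bound the event in the modified run.

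Fix a third agent's token. Its keys $k_u,k_v$ affect this run only through the two masked arrays. After removing the pads known to the adversary, these are $k_u+z$ and $k_v-z$, where $z$ is the private pad of $u$ and $v$. This pair is equivalent to $(k_u+z,\;k_u+k_v)$. Its first component is uniform and independent of the marks and keys.

Condition on that component, on all other coins, and on the *unordered* pair of (mark, key) entries of $u$ and $v$ in each slot. All received strings are now fixed. Which entry belongs to $u$ is still decided by an independent fair coin in each slot.

For each string, the score difference is therefore a sum of $N$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\Delta$ with probability at most
$$2e^{-\Delta^2/(2N)}=2e^{-\Delta/(12n^2)}.$$
There are at most $2n$ tokens and $2n^2$ strings per token. ∎

**3) Agreement on the link.** By the choice of $\Delta$ and $\mathbb F$, the three failure probabilities sum to at most $\gamma/n$. Suppose none of the applicable failures occurs.

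*The link is $pq$.* After step 2 of the ready phase, either both agents are willing or neither is. If neither is, neither ever accepts. If both are, each receives the other's true ready token. By Lemma 5, both accept in round $0$.

*The link is not $pq$.* Then it is private. Suppose $u$ accepts in round $r$ and $v$ has not accepted by the end of that round. Every string in $u$'s certificate has positive score.

By Lemma 6, agent $v$ has sent its ready token, so $v$ is willing. It has not sent its accept token, so the certificate contains no string for that token. The $r$ accept tokens thus belong to agents outside $\{u,v\}$, which gives $r\le n-2$.

In round $r+1\le n-1$, agent $v$ receives this certificate and the two true tokens of $u$. By Lemma 7, the strings for third agents' tokens have score at least $(n-r-1)\Delta$ at $v$. By Lemma 5, the tokens of $u$ have score at least $n\Delta$. Together they form an $(r+1)$-certificate, so $v$ accepts. ∎

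### D. Proof of Remark 2

Let $\mathcal G$ be complete, and suppose the adversary must choose its messages before reading the current round. Fix integers $m$ and $R$. An agent with input $\bot$ decides $\bot$ at once, and agents that have decided stay silent.

In each round, every undecided agent draws a uniform element of $\mathbb Z_m$. It sends everyone this element and the sum it computed in the previous round, initially $0$. It decides $\bot$ if a message is missing or malformed, or reports a sum different from its own. Otherwise it adds the $n$ new elements and decides $\top$ if the sum is zero. Agents still undecided after $R$ rounds output $\bot$.

An honest input $\bot$ makes all honest agents decide $\bot$ by the end of the first round. Now suppose honest agents $u,v$ begin a round undecided and with equal previous sums. If the other agents' messages pass both agents' checks and contribute equally to both sums, then $u$ and $v$ stay in step. Otherwise, except with probability $2/m$, neither decides $\top$ in this round, because their own new elements are independent of those messages. Both then end with $\bot$, since one has fallen silent or their sums differ.

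Each honest pair therefore disagrees with probability at most $2/m$. The total error is at most $2n/m+(1-1/m)^R$, which can be made arbitrarily small. ∎
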